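# SHARP INNER ITERATION COUNTS FOR RAYLEIGH QUOTIENT ITERATION WITH RANK-ONE TUNING AT SEMISIMPLE EIGENVALUES OF GENERALISED EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact Rayleigh quotient iteration with preconditioned GMRES is analysed near a finite semisimple eigenvalue $\lambda$ of a nonsymmetric problem $Ax=\lambda Mx$. The preconditioners are assumed to give, uniformly, a reduction factor $e^{-\gamma}$ per inner step on the range of $A-\lambda M$. We prove that, with rank-one tuning, an outer step with Rayleigh quotient $\rho$, eigenvalue residual $r$ and tolerance $\tau\ge c_0\|r\|$ needs at most $\gamma^{-1}\log\bigl(\|r\|/(\tau|\rho-\lambda|)\bigr)+O(1)$ inner iterations, whatever the multiplicity of $\lambda$. Here $c_0$ is a constant, and the restriction on $\tau$ is unnecessary for a simple eigenvalue. Examples show that the leading constant is optimal and that the bound can fail at a defective eigenvalue. We also determine the sharp worst-case threshold for a fixed tolerance to give local convergence. Finally, for a particular tuning, we compare the GMRES iterates with those of the simplified Jacobi-Davidson method.

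**Key words.** Rayleigh quotient iteration, tuned preconditioner, GMRES, multiple eigenvalue, lower bounds, Jacobi-Davidson method.

**AMS subject classifications.** 65F08, 65F10, 65F15.

## 1. Introduction

We study the cost of computing an eigenpair of $Ax=\lambda Mx$ by inexact Rayleigh quotient iteration (RQI), where $A$ and $M$ are nonsymmetric and $M$ may be singular. Each outer step applies preconditioned GMRES, with a tolerance $\tau$, to

$$(A-\rho M)y=Mx. \tag{1.1}$$

A preconditioner $\mathbb P$ is *tuned* if $\mathbb Px=Ax$ ($A$-tuned) or $\mathbb Px=Mx$ ($M$-tuned). Either condition can be enforced by a rank-one change.

Tuning was developed by Freitag and Spence [7], following work of Simoncini and Eldén [17]. Our starting point is the main theorem of Freitag, Spence and Vainikko [8, Theorem 3.5]. It states that, with tuning, the bound on the number of GMRES steps stays bounded for a fixed tolerance, and grows like $\log(1/\|r\|)$ for a tolerance proportional to the eigenvalue residual $\|r\|$. Without tuning, a further $\log(1/\|r\|)$ appears in both cases.

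That theorem assumes a simple nonzero eigenvalue and a convex pseudospectral enclosure, and it gives upper bounds only. Its proof also uses a lower bound on the smallest eigenvalue of the preconditioned matrix, stated after [8, (3.15)], which amounts to $|\rho-\lambda|\gtrsim\|r\|$. We shall see that this is an additional hypothesis.

Later work treats two-sided iterations [4] and gives more descriptive GMRES bounds for diagonalisable matrices [5]. Groups of eigenvalues have been handled by block tuning [16] or, for Hermitian problems, by projecting out several approximate eigenvectors [10]. The outer convergence of single-vector methods at semisimple eigenvalues is studied in [20]. For Hermitian problems, the outer convergence is analysed in [11, 15] and the slow start of the inner solver in [21]. Szyld and Xue [19] argue that tuning can give quadratic convergence for non-Hermitian problems with a small fixed tolerance. Jia [12] observed that their estimate contains a factor whose boundedness is unclear.

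We go beyond these results in four ways. First, we show that a rank-one tuning suffices at a semisimple eigenvalue of any multiplicity $m$, although the preconditioned operator then has $m$ eigenvalues near zero. For admissible preconditioners (Definition 2.4) and $\tau\ge c_0\|r\|$, the bound of Theorem 3.4 does not depend on $m$. It needs neither convexity nor a lower bound on $|\rho-\lambda|$.

Second, we construct problems on which the actual iteration counts match our bounds, including the leading constant, both with and without tuning. On these problems the total cost of tuned RQI is asymptotically optimal in a large class of methods.

Third, we replace the requirement of a "small enough" tolerance by sharp thresholds. If $\kappa$ is the norm of the spectral projector, local convergence holds for $\tau<(4\kappa^2-3)^{-1/2}$. For a simple eigenvalue and $M$-tuning it holds for $\tau<(2\kappa^2-1)^{-1/2}$. We also find the worst-case convergence factors. They show that, for $\kappa>1$, no fixed tolerance guarantees quadratic convergence.

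Fourth, the equivalence of tuned RQI and the simplified Jacobi-Davidson (JD) method is proved in [6, 8, 19] for Galerkin solvers. We give a quantitative counterpart for GMRES.

Section 2 treats the outer iteration and GMRES separately, and Section 3 combines them in the main theorem. Section 4 contains the lower bounds, and Section 5 the comparison with JD. All convergence results are local and assume exact arithmetic. We work in a complex Hilbert space $\mathcal H$, which may be $\mathbb C^n$ with the 2-norm. Since GMRES stops after at most $n$ steps in $\mathbb C^n$, it matters that the constants in the main theorem do not depend on the dimension.

## 2. Preliminaries

Let $A$ and $M$ be bounded operators on $\mathcal H$, and put $T_0=A-\lambda M$. We assume that, for some $L\ge1$,

$$(A-zM)^{-1}=\frac{G}{\lambda-z}+H(z),\qquad 0<|z-\lambda|\le 1/L, \tag{2.1}$$

where $G\neq0$, $H$ is holomorphic in the whole disc, and $\|A\|,\|M\|,|\lambda|,\|G\|,\|H(z)\|\le L$. For a regular matrix pencil, such an $L$ exists exactly when $\lambda$ is a finite semisimple eigenvalue. Comparing coefficients gives

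$$T_0G=GT_0=0,\qquad MG+T_0H(\lambda)=GM+H(\lambda)T_0=I. \tag{2.2}$$

Let $\mathcal N=\ker T_0$, $m=\dim\mathcal N$ and $\mathcal R=\operatorname{range}T_0$. By (2.2), $E=MG$ is the projector onto $M\mathcal N$ along $\mathcal R$, and it has rank $m$. Set

$$\kappa=\|E\|,\qquad \nu=\sqrt{\kappa^2-1}.$$

For a simple eigenvalue with right and left eigenvectors $x_1$ and $u_1$, we have $\kappa=\|u_1\|\|Mx_1\|/|u_1^HMx_1|$.

Approximate eigenvectors $x$ are normalised by $\|Mx\|=1$, and we write

$$b=Mx,\qquad \rho=b^HAx,\qquad r=Ax-\rho b,\qquad \varepsilon=\|T_0x\|.$$

Since $r\perp b$, we have $\varepsilon^2=\|r\|^2+|\rho-\lambda|^2$. For a shift $\sigma$, which equals $\rho$ in RQI, and a preconditioner $\mathbb P$, put

$$\mu=\lambda-\sigma,\qquad\delta=|\mu|,\qquad T=A-\sigma M=T_0+\mu M,\qquad B=T\mathbb P^{-1}.$$

An outer step applies unrestarted GMRES to $B\tilde y=b$, starting from zero. It stops at the first index $k$ at which the residual $d_k$ satisfies $\|d_k\|\le\tau$, where $0<\tau<1$. It then sets $y=\mathbb P^{-1}\tilde y$ and $x_+=y/\|My\|$. A subscript $i$ denotes the outer step. If a shift equals $\lambda$, the run ends, and our statements concern the preceding steps.

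In Sections 2 and 3, the generic constant $c$, the constants in $O(\cdot)$ and the meaning of "small" depend only on $L$, $\kappa$ and the parameters $\gamma$ and $\bar\tau$ introduced below, unless we say otherwise. By (2.2), $x-Gb=H(\lambda)T_0x$. Hence, for small $\varepsilon$, the normalised eigenvector $x_*=Gb/\|Eb\|$ satisfies

$$\|x-x_*\|\le c\varepsilon. \tag{2.3}$$

Whenever $T$ is invertible and $b^HMT^{-1}b\ne0$, define

$$\hat\mu=(b^HMT^{-1}b)^{-1},\qquad h^H=b^H-\hat\mu\, b^HMT^{-1}. \tag{2.4}$$

Then $h\perp b$, and

$$b^HTy=\hat\mu\,b^HMy+h^HTy\qquad\text{for every } y\in\mathcal H. \tag{2.5}$$

Related relations between inner and outer residuals were used for JD by Hochstenbach and Notay [9].

**Lemma 2.1.** *Let $\varepsilon$ be small. If $0<\delta\le L\varepsilon$, then (2.4) is well defined, $\hat\mu=\mu(1+O(\varepsilon))$ and $\|h\|\le\nu+c\varepsilon$. Moreover,*

$$|\rho-\lambda|\le(\nu+c\varepsilon)\|r\|,\qquad |\rho-\lambda|\le(\nu/\kappa+c\varepsilon)\varepsilon,\qquad \|r\|\le\varepsilon\le2\kappa\|r\|. \tag{2.6}$$

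*Proof.* Let $b_*=Mx_*$, so that $Eb_*=b_*$. By (2.1) and (2.3),

$$\mu\, b^HMT^{-1}=b_*^HE+O(\varepsilon).$$

Thus $\mu/\hat\mu=1+O(\varepsilon)$ and $h=b_*-E^Hb_*+O(\varepsilon)$. Also $\|b_*-E^Hb_*\|^2=\|E^Hb_*\|^2-1\le\nu^2$.

If $\rho\neq\lambda$, take $\sigma=\rho$ and $y=x$ in (2.5) to obtain

$$\hat\mu=-h^Hr. \tag{2.7}$$

This gives the first inequality in (2.6), which is trivial if $\rho=\lambda$. The others follow from $\varepsilon^2=\|r\|^2+|\rho-\lambda|^2$. $\square$

Fix an upper bound $\bar\tau<1/\kappa$ for the tolerances, and set

$$\hat\tau=\frac{\tau}{\sqrt{1-\tau^2}},\qquad t=\frac{\nu\bar\tau}{\sqrt{1-\bar\tau^2}}<1.$$

**Lemma 2.2** (One outer step). *Let $\varepsilon$ be small, $0<\delta\le L\varepsilon$ and $\|b-Ty\|\le\tau\le\bar\tau$. Then $y$ can be rescaled so that $b^HMy=1$. After this rescaling, write $Ty=\beta b+f$ with $f\perp b$. Then $\|f\|\le\hat\tau|\beta|$ and*

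$$\varepsilon_+\le\frac{\kappa\hat\tau\delta}{1-t}+c\delta\varepsilon. \tag{2.8}$$

*If $m=1$, then also*

$$\rho_+-\sigma=\beta+O(\delta\varepsilon),\qquad r_+=f+O(\delta\varepsilon). \tag{2.9}$$

*Proof.* The sine of the angle between $b$ and $Ty$ is at most $\tau$. Hence $\beta\ne0$ and $\|f\|\le\hat\tau|\beta|$ for any scaling of $y$. By (2.5),

$$\beta-h^Hf=\hat\mu\, b^HMy,\qquad |h^Hf|\le(t+c\varepsilon)|\beta|.$$

So $b^HMy\neq0$, and after rescaling $|\beta|\le(1+c\varepsilon)\delta/(1-t)$. The rescaling changes $x_+$ only by a factor of modulus one. By (2.1),

$$\mu My=E(\beta b+f)+O(\delta^2). \tag{2.10}$$

Since $(I-E)b=O(\varepsilon)$, it follows that

$$T_0y=Ty-\mu My=(I-E)f+O(\delta\varepsilon).$$

Now (2.8) follows from $\|My\|\ge1$ and the inequality $\|I-E\|\le\|E\|$, which holds for every nonzero projector [18].

If $m=1$, (2.10) shows that $My$ is within $O(\varepsilon)$ of a bounded multiple of $b_*$. As $b^HMy=1$, we obtain $My=b+O(\varepsilon)$. Therefore $Tx_+=\beta b_++f+O(\delta\varepsilon)$ and $b_+^Hf=O(\delta\varepsilon)$, which gives (2.9). $\square$

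**Theorem 2.3** (Outer convergence). *Consider inexact RQI with $\varepsilon_0$ small, in which the inner solves reach tolerances $\tau_i\le\bar\tau$.*

*(a) Let $\bar\tau<(4\kappa^2-3)^{-1/2}$, so that $t<1/2$. Then, for any inner solver, $\varepsilon_i\to0$ and*

$$\varepsilon_{i+1}\le\Bigl(\frac{t}{1-t}+c\varepsilon_i\Bigr)\varepsilon_i.$$

*(b) Let $\bar\tau<(2\kappa^2-1)^{-1/2}$, so that $t<1/\sqrt2$. If $m=1$ and GMRES is used with $M$-tuned preconditioners, then $\varepsilon_i\to0$ and*

$$\limsup_{i\to\infty}\|r_i\|^{1/i}\le\frac{t}{\sqrt2-t}.$$

*In both cases $\varepsilon_i\le2\kappa\varepsilon_0$ for all $i$.*

*Proof.* Part (a) follows by induction from (2.8) and (2.6).

In (b) we have $Bb=Tx=r$, so the GMRES residual is orthogonal to $r$. Since $b\perp r$, this gives $f\perp r$. By (2.5) and (2.7), $\beta=h^H(f-r)$, and hence

$$\|f\|\le(t+c\varepsilon)\sqrt{\|f\|^2+\|r\|^2}.$$

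With (2.9) we obtain $\|r_+\|\le(t/\sqrt{1-t^2}+c\varepsilon)\|r\|$. This is a contraction. As $\varepsilon_+\le c\varepsilon$ by (2.8), the inequalities (2.6) apply at $x_+$. Induction gives convergence and $\varepsilon_i\le2\kappa\varepsilon_0$.

It remains to find the asymptotic factor. By (2.5), (2.7) and (2.9),

$$|h_i^Hr_i|=\delta_i+o(\delta_i),\qquad |h_i^Hf_i|=\delta_{i+1}+o(\delta_i),$$

$$\max\{\|f_i\|,\|r_{i+1}\|\}\le\frac{\bar\tau}{\sqrt{1-\bar\tau^2}}(\delta_i+\delta_{i+1})+o(\delta_i).$$

The ratios $a_i=\delta_{i+1}/\delta_i$ are bounded, by (2.8). Let $(a,a')$ be a limit point of $(a_i,a_{i+1})$ with $aa'>0$, and put $p=a/(1+a)$ and $p'=a'/(1+a')$. Bessel's inequality for $h_{i+1}$ and the orthogonal vectors $r_{i+1}$, $f_{i+1}$ gives $p^2+p'^2\le t^2$ in the limit. Thus $p+p'\le\sqrt2t<1$ and $pp'\le t^2/2$, so

$$aa'=\frac{pp'}{1-p-p'+pp'}\le\frac{t^2/2}{1-\sqrt2t+t^2/2}=\Bigl(\frac{t}{\sqrt2-t}\Bigr)^2.$$

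This bounds $\limsup\delta_{i+2}/\delta_i$. The claim follows since $\|r_{i+1}\|\le c\delta_i$. $\square$

We turn to the inner iteration. The operator $T_0\mathbb P^{-1}$ leaves $\mathcal R$ invariant, and our hypothesis concerns its restriction to this subspace. This is the restriction that governs GMRES for consistent singular systems; compare [2].

**Definition 2.4.** Let $\gamma>0$. A preconditioner $\mathbb P$ is *$(L,\gamma)$-admissible* if $\|\mathbb P\|,\|\mathbb P^{-1}\|\le L$ and there is a polynomial $\phi$ of degree $\ell\le L$, with $\phi(0)=1$ and coefficients of modulus at most $L$, such that

$$\|\phi(T_0\mathbb P^{-1})v\|\le\tfrac12e^{-\gamma\ell}\|v\|\qquad\text{for all }v\in\mathcal R. \tag{2.11}$$

In [8] this restriction is represented by the block $\bar{\mathbf C}$. The convex enclosure assumed there yields polynomials of degree $\ell$ with $\|\phi(\bar{\mathbf C})\|\le S|\Psi(0)|^{-\ell}$, where $S$ is a constant and $|\Psi(0)|>1$ [8, Proposition 2.3]. It therefore implies admissibility, with a suitable $L$, for every $\gamma<\log|\Psi(0)|$. Definition 2.4 also allows spectra on both sides of the origin, as occur for interior eigenvalues.

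**Proposition 2.5** (Residual polynomials). *Let $\mathbb P$ be $(L,\gamma)$-admissible and let $\delta>0$ be small.*

*(a) For $0\le j\le1/\delta$ we have $\|\phi(B)^j\|\le c$ and*

$$\|\phi(B)^jv\|\le(e^{-\gamma\ell j}+c\delta)\|v\|\qquad\text{for all }v\in\mathcal R.$$

*(b) If $m<\infty$, there is a polynomial $\pi$ of degree $m$ with $\pi(0)=1$ such that*

$$\|\phi(B)^j\pi(B)v\|\le(c/\delta)^me^{-\gamma\ell j}\|Bv\|\qquad\text{for all }v\in\mathcal H,\ j\ge0.$$

*Proof.* Put $B_0=T_0\mathbb P^{-1}$, $\Phi_0=\phi(B_0)$ and $\Phi=\phi(B)$. Both $B-B_0$ and $\Phi-\Phi_0$ are $O(\delta)$.

(a) The operator $I-\Phi_0$ maps into $\mathcal R$, where $\Phi_0$ has norm at most $1/2$. The identity $\Phi_0^j=I-\sum_{l<j}\Phi_0^l(I-\Phi_0)$ therefore gives $\|\Phi_0^j\|\le c$ for all $j$.

In the equivalent norm $\sup_{j\ge0}\|\Phi_0^jv\|$, the operator $\Phi_0$ has norm at most one, so $\Phi$ has norm at most $1+c\delta$. Hence $\|\Phi^j\|\le c$ for $j\le1/\delta$. Finally,

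$$\Phi^jv=\Phi_0^jv+\sum_{l<j}\Phi^{j-1-l}(\Phi-\Phi_0)\Phi_0^lv,$$

and for $v\in\mathcal R$ the sum has norm at most $c\delta\sum_l2^{-l}\|v\|$.

(b) Let $C=B_0|_{\mathcal R}$ and write $\phi(z)=1-z\psi(z)$. Since $\|I-C\psi(C)\|\le1/2$, we have $\|C^{-1}\|\le c$. Then $F_0=I-C^{-1}B_0$ is the projector onto $\ker B_0$ along $\mathcal R$, it has rank $m$, and

$$(z-B_0)^{-1}=z^{-1}F_0+(z-C)^{-1}(I-F_0).$$

This resolvent is $O(1)$ on a fixed small circle about zero. The spectral projector $F$ of $B$ for that circle therefore satisfies $F=F_0+O(\delta)$ and has rank $m$.

For $v\in\ker F$ we have $\|F_0v\|\le c\delta\|v\|$, and so

$$\|\Phi v\|\le(\tfrac12e^{-\gamma\ell}+c\delta)\|v\|\le e^{-\gamma\ell}\|v\|,\qquad \|v\|\le c\|Bv\|. \tag{2.12}$$

Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $B$ on $\operatorname{range}F$, and take $\pi(z)=\prod_l(1-z/\mu_l)$, as in [3]. By (2.1), $|\mu_l|^{-1}\le\|B^{-1}\|\le c/\delta$, so $\|\pi(B)\|\le(c/\delta)^m$. The Cayley-Hamilton theorem gives $\pi(B)F=0$. Hence

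$$\Phi^j\pi(B)v=\pi(B)\Phi^j(I-F)v,$$

and (2.12) completes the proof, because $F$ commutes with $B$. $\square$

## 3. Tuning at a semisimple eigenvalue

We first record the cost of annihilating each small eigenvalue of $B$ separately. We then show that tuning makes this unnecessary. The main result is Theorem 3.4.

### 3.1. A general preconditioner

Write $\log^+=\max\{\log,0\}$.

**Lemma 3.1.** *If $m<\infty$, $\mathbb P$ is $(L,\gamma)$-admissible and $\delta>0$ is small, then*

$$k\le\frac1\gamma\log^+\frac{\|Bb\|}{\tau\delta^m}+cm. \tag{3.1}$$

*Proof.* By the optimality of GMRES, $\|d_{m+\ell j}\|\le\|\phi(B)^j\pi(B)b\|$. Take the least $j$ for which the bound in Proposition 2.5(b) is at most $\tau$. $\square$

### 3.2. The ideal preconditioners

Given a standard preconditioner $P$, let

$$\mathbb P(x)=P+(Wx-Px)u^H,\qquad W\in\{A,M\},\quad u\in\{x/\|x\|^2,\ M^HMx\}. \tag{3.2}$$

The choices of $W$ and $u$ are kept throughout a run. Since $u^Hx=1$, the preconditioner $\mathbb P(x)$ is tuned. The choice analysed in [8, Theorem 3.5] is $W=A$ and $u=x/\|x\|^2$. The choice $W=M$ also permits $\lambda=0$. As in [8], we call $\mathbb P(x_*)$ *ideal* when $x_*$ is a normalised eigenvector.

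Let $\Sigma$ be the essential spectrum of $T_0P^{-1}$, and define

$$g_*=\sup_\psi\Bigl(-\frac{1}{\deg\psi}\log\max_{z\in\Sigma}|\psi(z)|\Bigr),$$

where $\psi$ ranges over nonconstant polynomials with $\psi(0)=1$. For matrices we set $g_*=\infty$.

**Proposition 3.2.** *(a) Suppose that $\|P\|\le L$ and all ideal preconditioners are $(L,\gamma)$-admissible. Then there is an $L'$, depending only on $L$ and $\gamma$, such that $\mathbb P(x)$ is $(L',\gamma)$-admissible whenever $\varepsilon\le1/L'$.*

*(b) Let $m<\infty$. Suppose that every ideal preconditioner $\mathbb P_*$ is invertible and that $E\mathbb P_*$ is injective on $\mathcal N$. Then, for each $0<\gamma<g_*$, there is an $L'$ such that $\mathbb P(x)$ is $(L',\gamma)$-admissible whenever $\varepsilon\le1/L'$. For $m=1$ the injectivity follows from the invertibility.*

*Proof.* (a) Replacing $\phi$ by $\phi^2$ improves the factor $1/2$ in (2.11) to $1/4$. By (2.3), $\mathbb P(x)=\mathbb P(x_*)+O(\varepsilon)$, so (2.11) holds for $\mathbb P(x)$ when $\varepsilon$ is small.

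(b) The subspace $\mathbb P_*\mathcal N=\ker(T_0\mathbb P_*^{-1})$ has dimension $m$ and meets $\mathcal R$ trivially. It is therefore a complement of $\mathcal R$, and $C=T_0\mathbb P_*^{-1}|_{\mathcal R}$ is invertible. The essential spectrum of $C$ is $\Sigma$, because $\mathbb P_*-P$ has finite rank and $\mathcal R$ has finite codimension.

Choose $\gamma'>\gamma$ and $\psi$ with $|\psi|<\theta:=e^{-\gamma'\deg\psi}$ on $\Sigma$. The essential spectral radius of $\psi(C)$ is less than $\theta$. Hence only finitely many points $z_l$ of the spectrum of $C$ have $|\psi(z_l)|\ge\theta$, and none of them is zero. For large $j$, the polynomial

$$\phi_1(z)=\psi(z)^j\prod_l(1-z/z_l)$$

has modulus less than $e^{-\gamma\deg\phi_1}$ on the spectrum of $C$. By the spectral radius formula, a power of $\phi_1$ satisfies (2.11) with $1/4$ in place of $1/2$. It then satisfies (2.11) for all preconditioners near $\mathbb P_*$. Compactness of the set of normalised eigenvectors and (2.3) give a common $L'$.

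If $m=1$, then $\mathbb P_*x_*=Wx_*$ is a nonzero multiple of $Mx_*$, which $E$ leaves fixed. $\square$

The argument in (b) is the familiar insensitivity of the optimal reduction factor to isolated nonzero eigenvalues; see Nevanlinna [14]. If $M$ is compact, as in weak formulations of elliptic problems on bounded domains, then $\Sigma$ is also the essential spectrum of $AP^{-1}$. For invertible $A$, the number $e^{-g_*}$ is then the optimal asymptotic reduction factor for linear systems with $AP^{-1}$.

### 3.3. The tuned preconditioner

Tuning makes $\|Bb\|$ small, but inserting this in (3.1) leaves the factor $\delta^{-m}$. The next theorem removes the dependence on $m$. It rests on an exact identity: one linear factor of the residual polynomial replaces $b$ by an expression in $T_0x$, which lies in $\mathcal R$.

**Theorem 3.3** (One tuned solve). *There is a constant $c_0$ with the following property. Let $\varepsilon$ be small, let $0<\delta\le L\varepsilon$, and let $\mathbb P$ be tuned and $(L,\gamma)$-admissible. Then $\|Bb\|\le c\|r\|$. If $\tau\ge c_0\|r\|$, then, for any multiplicity $m$,*

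$$k\le\frac1\gamma\log\frac{\|r\|}{\tau\delta}+c. \tag{3.3}$$

*Proof.* Write $\mathbb Px=\alpha T_0x+\omega b$, where $(\alpha,\omega)=(1,\lambda)$ for $A$-tuning and $(\alpha,\omega)=(0,1)$ for $M$-tuning. From $B\mathbb Px=T_0x+\mu b$ we obtain

$$\Bigl(I-\frac\omega\mu B\Bigr)b=-\frac1\mu(I-\alpha B)T_0x. \tag{3.4}$$

Since $\|\mathbb Px\|\ge L^{-2}$, we have $|\omega|\ge L^{-2}-\varepsilon$. Thus (3.4) and (2.6) give $\|Bb\|\le c\|r\|$.

Now use the residual polynomial $\phi(z)^j(1-\omega z/\mu)$. By (3.4) and Proposition 2.5(a) with $v=T_0x$, there is a constant $c_1$ such that

$$\|d_{1+\ell j}\|\le c_1\varepsilon\Bigl(\frac{e^{-\gamma\ell j}}{\delta}+1\Bigr),\qquad 0\le j\le1/\delta. \tag{3.5}$$

Take $c_0=4\kappa c_1$, so that $c_1\varepsilon\le\tau/2$. Let $j\ge0$ be the least integer with $c_1\varepsilon e^{-\gamma\ell j}\le\tau\delta/2$. Then $j\le1+\gamma^{-1}\log(1/\delta)\le1/\delta$ for small $\delta$. Hence (3.5) applies, and

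$$k\le1+\ell+\frac1\gamma\log^+\frac{2c_1\varepsilon}{\tau\delta}.$$

This gives (3.3), since $\varepsilon/(\tau\delta)\ge1/L$ and $\varepsilon\le2\kappa\|r\|$. $\square$

Let $K_N=k_0+\dots+k_{N-1}$ be the total number of inner iterations in $N$ outer steps.

**Theorem 3.4** (Main theorem). *Assume (2.1). Consider inexact RQI with $\varepsilon_0$ small, with $(L,\gamma)$-admissible preconditioners, and with tolerances*

$$\tau_i\le\bar\tau<(4\kappa^2-3)^{-1/2}.$$

*For $m=1$ and $M$-tuning, $\bar\tau<(2\kappa^2-1)^{-1/2}$ suffices. In both cases below, all inner solves terminate, $\rho_i\to\lambda$ and $\operatorname{dist}(x_i,\mathcal N)\to0$.*

*(1) If the preconditioners are tuned and $\tau_i\ge c_0\|r_i\|$ for all $i$, then*

$$k_i\le\frac1\gamma\log\frac{\|r_i\|}{\tau_i|\rho_i-\lambda|}+c, \tag{3.6}$$

$$K_N\le\frac1\gamma\log\frac{\|r_0\|}{\|r_N\|}+cN. \tag{3.7}$$

*(2) If $m<\infty$, then, with no lower restriction on the tolerances,*

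$$k_i\le\frac1\gamma\log\frac{1}{\tau_i|\rho_i-\lambda|^m}+cm. \tag{3.8}$$

*For tuned preconditioners, the numerator $1$ may be replaced by $\|r_i\|$.*

*The constants depend only on $L,\kappa,\gamma,\bar\tau$, and not on $m$ or $\dim\mathcal H$. If $m=1$, any positive number may serve as $c_0$ in (1), and $c$ in (3.7) then depends on it.*

*Proof.* Theorem 2.3 keeps the iterates in the region where Theorem 3.3 and Lemma 3.1 apply, and these results show that the next inner solve terminates. Induction gives convergence and (3.6). It also gives part (2), since $\|Bb\|\le c$ in general and $\|Bb\|\le c\|r\|$ with tuning.

If $\tau_i\ge c_0\|r_i\|$, then (2.8) and (2.6) give

$$\|r_{i+1}\|\le\varepsilon_{i+1}\le c\,\tau_i\delta_i. \tag{3.9}$$

Hence (3.6) implies $k_i\le\gamma^{-1}\log(\|r_i\|/\|r_{i+1}\|)+c$, and summation yields (3.7). For $m=1$, (3.6) follows from part (2), and (3.9) holds for any fixed $c_0>0$. $\square$

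To compare with [8], suppose that $|\rho_i-\lambda|$ is of the same order as $\|r_i\|$ and that $\tau_i$ is of order $\|r_i\|^\zeta$. The coefficient of $\gamma^{-1}\log(1/\|r_i\|)$ is then $\zeta$ in (3.6) and $m+\zeta$ in (3.8). Taking $m=1$ and $\zeta\in\{0,1\}$ recovers the four cases of [8, Theorem 3.5].

The restriction $\tau_i\ge c_0\|r_i\|$ still permits quadratic convergence, by (3.9). The idea of charging the inner iterations to the outer progress, as in (3.7), appears for symmetric matrices in [1].

A small displacement of the shift gives a bounded count at a fixed tolerance without any assumption on $|\rho_i-\lambda|$. It also gives a bound in terms of a prescribed accuracy.

**Corollary 3.5.** *Fix $\chi\ge2\kappa$ and $\bar\tau=1/(8\kappa\chi)$, and allow the constants to depend on $\chi$. Use the shifts $\sigma_i=\rho_i+\chi\|r_i\|$, tuned $(L,\gamma)$-admissible preconditioners and tolerances $c_0\|r_i\|\le\tau_i\le\bar\tau$. If $\varepsilon_0$ is small, then*

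$$\varepsilon_{i+1}\le\tfrac12\varepsilon_i,\qquad \|r_{i+1}\|\le c_2\tau_i\|r_i\|,\qquad k_i\le\gamma^{-1}\log(1/\tau_i)+c$$

*for some constant $c_2$. Given $0<\eta<\|r_0\|$, the tolerances can be chosen so that a residual of norm at most $\eta$ is reached within*

$$\gamma^{-1}\log(\|r_0\|/\eta)+c\log\log(1/\eta)$$

*inner iterations.*

*Proof.* By (2.6), $\chi\|r_i\|/2\le\delta_i\le2\chi\|r_i\|$. Enlarge $L$ so that $L\ge2\chi$. The three inequalities then follow from (2.8) and (3.3).

For the last claim take

$$\tau_i=\min\bigl\{\bar\tau,\ \max\{c_0\|r_i\|,\ \eta/(c_2\|r_i\|)\}\bigr\}.$$

Each step either has $\|r_{i+1}\|\le c_0c_2\|r_i\|^2$ or reaches the target. So the target is first reached after $N\le c\log\log(1/\eta)$ steps. As in (3.7), the first $N-1$ steps cost at most $\gamma^{-1}\log(\|r_0\|/\|r_{N-1}\|)+cN$. The last costs at most $\gamma^{-1}\log(\|r_{N-1}\|/\eta)+c$. $\square$

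**Corollary 3.6.** *Let the assumptions of Proposition 3.2(b) hold with $g_*>0$. Consider an infinite run of RQI with the preconditioners (3.2), with $\varepsilon_i\to0$ and $\tau_i\le\bar\tau<1/\kappa$. Assume that $\tau_i/\|r_i\|\to\infty$; for $m=1$ a positive lower bound on this ratio suffices. If $\tau_i\to0$ or $\kappa=1$, then*

$$\limsup_{N\to\infty}\frac{K_N}{\log(1/\|r_N\|)}\le\frac1{g_*}.$$

*Proof.* By (2.8) and (2.6) the convergence is superlinear, so $N=o(\log(1/\|r_N\|))$. For each $\gamma<g_*$, Proposition 3.2(b) allows us to apply (3.7) from some index onwards. $\square$

**Remark 3.7** (Clusters). Suppose that the step is carried out with $A+\Delta$ in place of $A$, where $\|\Delta\|\le\delta$. Let $\varepsilon$, $\delta$ and admissibility still refer to $(A,M)$. Proposition 2.5(a) remains valid, since its proof uses only $B-B_0=O(\delta)$. In (3.4), $T_0x$ becomes $T_0x+\Delta x$, which adds $c\|\Delta\|/\delta$ to the right-hand side of (3.5). Thus $k\le\gamma^{-1}\log(\varepsilon/(\tau\delta))+c$ whenever $\tau\ge c(\varepsilon+\|\Delta\|/\delta)$. In this range the gaps within the perturbed cluster do not enter the bound.

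## 4. Examples and lower bounds

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, let $Ve_n=e_{n+1}$, and fix $0<q<1$. Put $g=\log(1/q)$. Let $\mathcal H$ be the direct sum of $m<\infty$ copies of $\ell^2$. On copy $j=1,\dots,m$ define

$$M=I-qV,\qquad A=2M-e_0e_0^H,\qquad P^{-1}=I+(j-1)e_0e_0^H. \tag{4.1}$$

Since $e_0^HM=e_0^H$, we have $A=(2I-E)M$, where $E$ equals $e_0e_0^H$ on each copy. Thus $\lambda=1$ is semisimple with multiplicity $m$, its projector is $E$, and $\kappa=1$. Moreover,

$$T_0=(I-E)M,\qquad\varepsilon=\|(I-E)b\|,\qquad\rho-\lambda=\varepsilon^2. \tag{4.2}$$

In this section constants may depend on the example, and $\sim$ means that a ratio tends to one.

**Theorem 4.1.** *Apply RQI to (4.1) with $\tau=\bar\tau\|r\|^\zeta$, where $0<\bar\tau<1$ and $0\le\zeta<1$. If $m=1$, then $\zeta=1$ is also allowed.*

*(a) Let $x_0$ have finite support, let $\varepsilon_0$ be small, and use any of the preconditioners (3.2). Then*

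$$k_i\sim\frac1g\log\frac{\|r_i\|}{\tau_i|\rho_i-\lambda|},\qquad K_N\sim\frac1g\log\frac1{\|r_N\|}.$$

*Furthermore, consider any method that builds its vectors from $x_0$ by linear combinations and by applying $P^{\pm1}$, $A^H$, $M^H$ or operators $\alpha A+\alpha'M$. To reach $\varepsilon\le\eta$, it needs at least $g^{-1}\log(1/\eta)-O(1)$ applications of the last kind.*

*(b) Use the untuned preconditioner $P$, and let $\bar\tau\le2^{-m-2}/\sqrt m$. Let $a_j$ be the coefficient of $e_0$ in the $j$th component of $b$. As $\varepsilon\to0$ through vectors with $|a_j|\ge1/(2\sqrt m)$ for all $j$,*

$$k\sim\frac1g\log\frac1{\tau|\rho-\lambda|^m}.$$

*In both cases, for each $\gamma<g$, the preconditioners are admissible with a common $L$ once $\varepsilon$ is small enough. Hence the factor $1/\gamma$ in (3.6)-(3.8) cannot be reduced.*

*Proof.* We first check admissibility. On $\mathcal R$ we have $T_0P^{-1}=I-qV$. The polynomials $(1-z)^\ell$ show that $P$ is admissible for every $\gamma<g$, and that $g_*\ge g$.

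Identify an eigenvector with the vector in $\mathbb C^m$ of its $e_0$-coefficients, and let $x_*$ correspond to the unit vector $a$. For all choices in (3.2), $u^HP^{-1}Wx_*$ is a positive multiple of $\sum_jj|a_j|^2$. So $\mathbb P_*$ is invertible by the Sherman-Morrison formula. With $D=\operatorname{diag}(1,\dots,m)$, the restriction of $E\mathbb P_*$ to $\mathcal N$ has the matrix

$$D^{-1}(I-aa^H)+aa^H.$$

If this matrix annihilates $a'$, taking the inner product with $(I-aa^H)a'$ gives $(I-aa^H)a'=0$, and then $a'=0$. Thus Proposition 3.2(b) applies.

(a) We use a support argument of the kind familiar from lower bounds in optimisation [13]. Let $\mathcal H_n$ consist of the vectors whose components all lie in $\operatorname{span}\{e_0,\dots,e_{n-1}\}$. For a normalised $x\in\mathcal H_n$, compare the entries with index $n$ in $x=M^{-1}Eb+M^{-1}(I-E)b$. This gives

$$q^n\sqrt{1-\varepsilon^2}\le\frac{\varepsilon}{1-q}. \tag{4.3}$$

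The operators $P^{\pm1}$, $A^H$ and $M^H$ preserve $\mathcal H_n$, while $\alpha A+\alpha'M$ maps it into $\mathcal H_{n+1}$. This proves the statement about general methods.

If $x\in\mathcal H_n$, then $b\in\mathcal H_{n+1}$, and the Sherman-Morrison formula shows that $\mathbb P(x)^{-1}$ preserves $\mathcal H_l$ for $l\ge n+1$. So $k$ GMRES steps give $x_+\in\mathcal H_{n+k}$. By (4.2) and (4.3), no shift equals $\lambda$, and

$$K_N\ge g^{-1}\log(1/\varepsilon_N)-O(1). \tag{4.4}$$

Theorem 3.4 gives convergence, and Corollary 3.6 gives the matching upper bound for $K_N$.

Subtract this upper bound for $K_i$ from (4.4) for $K_{i+1}$, and use (3.9). The result is

$$k_i\ge\frac1g\log\frac{\|r_i\|}{\tau_i\delta_i}-o\Bigl(\log\frac1{\varepsilon_i}\Bigr).$$

By (4.2), the first logarithm is at least $\log(1/\varepsilon_i)-O(1)$. The matching upper bound for $k_i$ follows from (3.6), applied for each $\gamma<g$.

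(b) The upper bound follows from Lemma 3.1. In particular $k=O(\log(1/\varepsilon))$. Let $p$ be the final GMRES polynomial, so that $p(0)=1$ and $\|p(B)b\|\le\tau$. On copy $j$ we have $e_0^HB=j\mu\, e_0^H$. Hence $|p(j\mu)|\le2\sqrt m\,\tau$ for $j=1,\dots,m$, and the divided difference of $p$ satisfies

$$\bigl|p[0,\mu,\dots,m\mu]\bigr|=\frac1{m!\,\delta^m}\Bigl|\sum_{j=0}^m(-1)^j\binom mjp(j\mu)\Bigr|\ge\frac1{2\,m!\,\delta^m}. \tag{4.5}$$

Now work in the first copy, and let $b^1$ be the corresponding component of $b$. The vector $v=(B-\mu I)b^1$ is orthogonal to $e_0$, and

$$v=-a_1qe_1+O(\varepsilon),\qquad\|p(B)v\|\le c\tau.$$

On $e_0^\perp$ we have $B=(1+\mu)(I-qV)$. Let $S$ be the Euclidean norm of the coefficients of the polynomial $z\mapsto p((1+\mu)(1-qz))$. Then $\|p(B)e_1\|=S$, and $p(B)$ has norm at most $\sqrt{k+1}\,S$ on $e_0^\perp$. Since $\varepsilon\sqrt{k+1}\to0$, we conclude that $S\le c\tau$.

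Fix $\eta>0$. For small $\varepsilon$, the Cauchy-Schwarz inequality gives

$$\max_{|w|\le\eta}|p(w)|\le c\tau\Bigl(\frac{1+2\eta}q\Bigr)^k.$$

By Cauchy's formula on $|w|=\eta$, the divided difference in (4.5) is at most this maximum times a constant depending on $\eta$. Therefore

$$k\bigl(g+\log(1+2\eta)\bigr)\ge\log\frac1{\tau\delta^m}-O_\eta(1).$$

Since $\eta$ is arbitrary, the proof is complete. $\square$

In this example the counts are asymptotic to $(1+\zeta)g^{-1}\log(1/\|r\|)$ with tuning and to $(2m+\zeta)g^{-1}\log(1/\|r\|)$ without. In particular, the tuned count is unbounded for a fixed tolerance.

This happens even when the enclosure hypothesis of [8] holds. For $m=1$, $q\le1/2$ and the ideal preconditioner of [8], the restricted operator is $C=I-qV+qe_1x_*^H$, and

$$\|I-C\|\le q+q^2/\sqrt{1-q^2}<0.8.$$

The same estimate holds for the leading $n\times n$ sections of (4.1), and large sections reproduce any given number of outer steps exactly. So case (1a) of [8, Theorem 3.5] does not hold uniformly in the dimension without a further hypothesis, such as $|\rho-\lambda|\gtrsim\|r\|$.

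**Example 4.2** (A defective eigenvalue). On $\mathbb C^2\oplus\ell^2$ let $M=\mathbb P=I$, so that $\mathbb P$ is $M$-tuned, and let

$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix}\oplus(I-qV),\qquad x=\frac{(1,\xi,\xi e_0)}{\sqrt{1+2\xi^2}},\qquad\tau=\tfrac12.$$

As $\xi\downarrow0$, we have $\rho=\xi+O(\xi^2)$, and $\|r\|$ is of order $\xi$. The right-hand side of (3.3), with $\lambda=0$, therefore stays bounded.

Let $p$ be the final GMRES polynomial and $p_{\max}=\max_{|w|\le1}|p(w)|$. Up to normalisation, the first entry of the GMRES residual is

$$p(-\rho)+\xi p'(-\rho)=1+O(\xi^2p_{\max}).$$

Hence $p_{\max}\ge1/(c\xi^2)$. The $\ell^2$-component of the residual shows that the coefficients of $p(1-\rho-qz)$ have Euclidean norm at most $1/\xi$. Hence $p_{\max}\le c(2/q)^k/\xi$. It follows that $k\to\infty$, so (3.3) does not extend to defective eigenvalues.

Finally, we show that both parts of Theorem 2.3 are sharp.

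**Proposition 4.3.** *Let $\kappa>1$, and use the fixed tolerance $\bar\tau\in(0,1/\kappa)$. Let $a>0$ and $a\ne1$. Assume $a<t/(1-t)$ for $A$-tuning, or $a<t/(\sqrt2-t)$ for $M$-tuning. Then there are a matrix problem with a simple eigenvalue and $\|E\|=\kappa$, and a preconditioner $P$, for which RQI with tuned GMRES has runs starting arbitrarily close to the eigenvector that behave as follows. If $a<1$, they converge with $\|r_{i+1}\|/\|r_i\|\to a$. If $a>1$, they leave a fixed neighbourhood of the eigenvector.*

*Proof.* In both examples $M=I$. The GMRES residual norm is the sine of the angle between $x$ and $Ty$.

For $A$-tuning take

$$A=\begin{pmatrix}1&\nu\\0&2\end{pmatrix},\qquad P^{-1}=\operatorname{diag}(1,1+a),\qquad\lambda=1.$$

The left eigenvector is $(1,-\nu)^T$, so $\|E\|=\kappa$. If $x$ is proportional to $(1,\xi)^T$, then $\rho=1+\nu\xi+O(\xi^2)$, $r=(0,\xi)^T+O(\xi^2)$ and $\mathbb P(x)=P+O(\xi)$. The first GMRES iterate is a multiple of

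$$y=\rho\,\mathbb P^{-1}x=x-\mathbb P^{-1}r=(1,-a\xi)^T+O(\xi^2),$$

and $Ty=-\xi(\nu(1+a),a)^T+O(\xi^2)$. Since $a/(1+a)<t$, this iterate is accepted for small $\xi$. Hence $\xi_+=-a\xi+O(\xi^2)$, which proves the claim.

For $M$-tuning take $P=I$, so that $\mathbb P(x)=I$, and

$$A=\begin{pmatrix}0&\beta_0&\beta_0\\0&1&a\\0&a&1\end{pmatrix},\qquad\beta_0=\frac{\nu(1+a)}{\sqrt2},\qquad\lambda=0.$$

The left eigenvector is $(1,-\nu/\sqrt2,-\nu/\sqrt2)^T$, so again $\|E\|=\kappa$. Denote the coordinate vectors of $\mathbb R^3$ by $e_1,e_2,e_3$. Take a real $x$ near $e_1$ for which $\hat r=r/\|r\|$ is near the set $\mathcal E=\{\pm e_2,\pm e_3\}$. Such vectors exist because the lower diagonal block of $A$ is invertible.

The first GMRES step makes no progress, since $r\perp x$. The second gives $y\in\operatorname{span}\{x,r\}$ with $Ty\perp r$, so after rescaling $y=x-r/(\hat r^TT\hat r)$. Then $Ty/\|r\|$ is close to $\pm(\beta_0,0,a)^T$ or $\pm(\beta_0,a,0)^T$. Since $\sqrt2a/(1+a)<t$, this iterate is accepted.

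By (2.9), $r_+=f+O(\|r\|^2)$, where $f\perp x$, $f\perp r$ and $\|f\|/\|r\|$ is close to $a$. Thus

$$\hat r_+=\pm e_1\times\hat r+O(\|r\|).$$

The distance from $\hat r$ to $\mathcal E$ therefore grows by at most $O(\|r\|)$ per step. The residual norms change geometrically, so the sum of these increments stays small in a small neighbourhood of the eigenvector. This proves the claim for $a>1$.

For $a<1$, it shows that the run converges. The angle of the line through $r_{2i}$, projected onto the $(e_2,e_3)$-plane, then tends to a limit that differs from the initial angle by $O(\|r_0\|)$. The convergence is uniform, so the limit depends continuously on the starting vector. By the intermediate value theorem it is the angle of $e_2$ for some starting vectors arbitrarily close to $e_1$. For these, $\|r_{i+1}\|/\|r_i\|\to a$. $\square$

We may choose $a>1$ as soon as $t>1/2$ for $A$-tuning, or $t>1/\sqrt2$ for $M$-tuning. So neither the thresholds nor the factors in Theorem 2.3 can be improved. Both tunings can converge only linearly, however small the fixed tolerance is.

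## 5. Comparison of preconditioned JD and tuned RQI with GMRES

This section concerns a single outer step with $\sigma=\rho$. It needs neither (2.1) nor closeness to an eigenvector. Let $u=M^HMx$ and $\Pi=I-bb^H$, assume $u^HP^{-1}b\ne0$, and put

$$Q=\Bigl(I-\frac{P^{-1}bu^H}{u^HP^{-1}b}\Bigr)P^{-1}.$$

The JD correction equation is $\Pi Ts=-r$ with $s\perp u$, and $Q$ is the inverse of its usual projected preconditioner [8, Section 5]. Since $Q\Pi=Q$, $k$ steps of right preconditioned GMRES from zero minimise $\|r+\Pi Ts\|$ over the Krylov space

$$\mathcal S_k=\mathcal K_k(QT,Qr)\subset u^\perp.$$

Let $f_k^{JD}$ be the minimal residual.

**Theorem 5.1.** *Suppose that (2.4) is well defined. Let $d_{k+1}$ be the residual after $k+1$ GMRES steps for (1.1) with $\mathbb P=P+(Mx-Px)u^H$. Then $d_{k+1}$ and $f_k^{JD}$ vanish together, and otherwise*

$$\left|\sqrt{\|d_{k+1}\|^{-2}-1}-\frac{|\hat\mu|}{\|f_k^{JD}\|}\right|\le\|h\|. \tag{5.1}$$

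*Suppose also that $\|d_{k+1}\|<1$ and $\vartheta:=\|h\|\|d_{k+1}\|/\sqrt{1-\|d_{k+1}\|^2}<1$. Then the RQI iterate is a multiple of $x+s$ with $s\in\mathcal S_k$, and $f=r+\Pi Ts$ satisfies*

$$\|f-f_k^{JD}\|\le\vartheta\|f\|,\qquad\|f_k^{JD}\|\le\|f\|\le\frac{\|f_k^{JD}\|}{\sqrt{1-\vartheta^2}}. \tag{5.2}$$

*Proof.* By the Sherman-Morrison formula, $\mathbb P^{-1}-Q$ has range in $\operatorname{span}\{x\}$, and $\mathbb P^{-1}b=x$. The RQI search space is therefore

$$\mathcal Y=\mathcal K_{k+1}(\mathbb P^{-1}T,x)=\mathcal K_{k+1}(QT,x)=\operatorname{span}\{x\}\oplus\mathcal S_k.$$

This identity of search spaces is the one underlying [6, 8].

If $y\ne0$ and $\Pi Ty=0$, then (2.5) shows that $b^HTy$ and $b^HMy$ are both nonzero. So each residual vanishes exactly when $\mathcal Y$ contains such a vector. Otherwise,

$$\sqrt{\|d_{k+1}\|^{-2}-1}=\max_{0\ne y\in\mathcal Y}\frac{|b^HTy|}{\|\Pi Ty\|},\qquad\frac1{\|f_k^{JD}\|}=\max_{0\ne y\in\mathcal Y}\frac{|b^HMy|}{\|\Pi Ty\|}.$$

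Since $|h^HTy|\le\|h\|\|\Pi Ty\|$, (5.1) follows from (2.5).

If $\vartheta<1$, (2.5) gives $b^HMy\ne0$ for the RQI iterate. Rescale it to $y=x+s$, so that $Ty=\beta b+f$ and $\vartheta=\|h\|\|f\|/|\beta|$. The GMRES residual is a positive multiple of $\|f\|^2b-\bar\beta f$, and it is orthogonal to $T\mathcal S_k$. With (2.5) this gives

$$\|f\|^2h^Hz=\beta f^Hz\qquad\text{for all }z\in\Pi T\mathcal S_k.$$

Take $z=f-f_k^{JD}$, which lies in $\Pi T\mathcal S_k$ and is orthogonal to $f_k^{JD}$. Then $f^Hz=\|z\|^2$, so $\|z\|\le\vartheta\|f\|$. Pythagoras' theorem gives the rest of (5.2). $\square$

In particular, if $\hat\tau\|h\|<1$, then

$$\|f_k^{JD}\|\le\frac{\hat\tau|\hat\mu|}{1+\hat\tau\|h\|}\quad\Longrightarrow\quad\|d_{k+1}\|\le\tau\quad\Longrightarrow\quad\|f_k^{JD}\|\le\frac{\hat\tau|\hat\mu|}{1-\hat\tau\|h\|}.$$

The JD convergence history thus bounds the RQI count from above and below on each individual problem. Near a semisimple eigenvalue, Lemma 2.1 gives $|\hat\mu|=(1+O(\varepsilon))|\rho-\lambda|$ and $\|h\|\le\nu+O(\varepsilon)$.

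## 6. Conclusions and further thoughts

For admissible preconditioners and tolerances $\tau\ge c_0\|r\|$, rank-one tuning removes the dependence of the inner iteration bound on the multiplicity of a semisimple eigenvalue. The cost of an outer step is then at most $1/\gamma$ times the logarithm of the residual reduction it achieves, plus a constant. The leading constants, the tolerance thresholds and the linear convergence factors are sharp in the worst case.

Example 4.2 shows that defective eigenvalues require a different bound. We have not determined whether the larger threshold for $M$-tuning extends to multiple eigenvalues, nor how the counts change for restarted GMRES.

## REFERENCES

[1] J. Berns-Müller, I. G. Graham, and A. Spence, *Inexact inverse iteration for symmetric matrices*, Linear Algebra Appl., 416 (2006), pp. 389–413.

[2] P. N. Brown and H. F. Walker, *GMRES on (nearly) singular systems*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 37–51.

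[3] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, and C. D. Meyer, *GMRES and the minimal polynomial*, BIT, 36 (1996), pp. 664–675.

[4] M. A. Freitag and P. Kürschner, *Tuned preconditioners for inexact two-sided inverse and Rayleigh quotient iteration*, Numer. Linear Algebra Appl., 22 (2015), pp. 175–196.

[5] M. A. Freitag, P. Kürschner, and J. Pestana, *GMRES convergence bounds for eigenvalue problems*, Comput. Methods Appl. Math., 18 (2018), pp. 203–222.

[6] M. A. Freitag and A. Spence, *Rayleigh quotient iteration and simplified Jacobi-Davidson method with preconditioned iterative solves*, Linear Algebra Appl., 428 (2008), pp. 2049–2060.

[7] M. A. Freitag and A. Spence, *A tuned preconditioner for inexact inverse iteration applied to Hermitian eigenvalue problems*, IMA J. Numer. Anal., 28 (2008), pp. 522–551.

[8] M. A. Freitag, A. Spence, and E. Vainikko, *Rayleigh quotient iteration and simplified Jacobi-Davidson with preconditioned iterative solves for generalised eigenvalue problems*, preprint, University of Bath.

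[9] M. E. Hochstenbach and Y. Notay, *Controlling inner iterations in the Jacobi-Davidson method*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 460–477.

[10] J. Huang, *JD-V: A new variant of Jacobi-Davidson method for large Hermitian eigenproblems*, arXiv:2607.10635, 2026.

[11] Z. Jia, *On convergence of the inexact Rayleigh quotient iteration with MINRES*, arXiv:0906.2238.

[12] Z. Jia, *On convergence of the inexact Rayleigh quotient iteration with the Lanczos method used for solving linear systems*, arXiv:0906.2239.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[14] O. Nevanlinna, *Convergence of Iterations for Linear Equations*, Birkhäuser, Basel, 1993.

[15] Y. Notay, *Convergence analysis of inexact Rayleigh quotient iteration*, SIAM J. Matrix Anal. Appl., 24 (2003), pp. 627–644.

[16] M. Robbé, M. Sadkane, and A. Spence, *Inexact inverse subspace iteration with preconditioning applied to non-Hermitian eigenvalue problems*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 92–113.

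[17] V. Simoncini and L. Eldén, *Inexact Rayleigh quotient-type methods for eigenvalue computations*, BIT, 42 (2002), pp. 159–182.

[18] D. B. Szyld, *The many proofs of an identity on the norm of oblique projections*, Numer. Algorithms, 42 (2006), pp. 309–323.

[19] D. B. Szyld and F. Xue, *Efficient preconditioned inner solves for inexact Rayleigh quotient iteration and their connections to the single-vector Jacobi-Davidson method*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 993–1018.

[20] D. B. Szyld and F. Xue, *Local convergence of Newton-like methods for degenerate eigenvalues of nonlinear eigenproblems. I. Classical algorithms*, Numer. Math., 129 (2015), pp. 353–381.

[21] F. Xue and H. C. Elman, *Convergence analysis of iterative solvers in inexact Rayleigh quotient iteration*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 877–899.
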